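\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Pricing Mobile Data Offloading: A Short Equilibrium Analysis and a Correction to Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the offloading market of Wang, Lau, Chen, and Schober, data flows announce payments, and access points (APs) share each payment in proportion to the traffic they carry. The main result on this market asserts that its Stackelberg equilibrium exists and is unique, with or without a capacity bound. We give a short, self-contained analysis under the assumptions of that model: at least two APs, positive costs, and increasing, concave, differentiable utilities. Without a capacity bound, we reprove existence and uniqueness. With a common capacity bound and AP-independent costs, we prove existence by the intermediate value theorem. The uniqueness assertion for this case is false, and it fails in one of the original simulation settings. We replace it with an exact criterion. If at least two flows would offload under unlimited capacity, there is a continuum of equilibria for every capacity in a nonempty open interval, and a unique equilibrium for every other capacity. Otherwise, the equilibrium is always unique. Finally, an example shows that best-response updates can cycle even when the equilibrium is unique.
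\end{abstract}

\section{Introduction}

\subsection{Background}
WiFi access points (APs) can relieve a congested cellular network, but their owners have to be paid for the service. Wang, Lau, Chen, and Schober~\cite{WLCS} proposed a market in which every cellular flow posts a payment, which the APs divide according to the amounts they offload. The result is a Stackelberg game with the flows as leaders and the APs as followers. The main result of~\cite{WLCS} states that this game has exactly one Stackelberg Nash equilibrium (SNE), both when the capacity of the APs is unlimited (Theorems~1--3 there) and when it is limited (Theorem~6 there).\footnote{All statements about~\cite{WLCS}, including its numbering, refer to the arXiv version.}

\subsection{Motivation}
The original proof treats the followers separately in the two cases. In the limited case, it then develops continuity, monotonicity, and concavity properties of their response, bounds the leaders' best responses, and applies a fixed-point theorem. Our aim is a more direct argument.

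This aim cannot be met for the whole statement, because \emph{the uniqueness part of~\cite[Theorem~6]{WLCS} is false}. Its proof sets the derivative of each leader's utility to zero. However, that utility has a kink where the capacity begins to bind, and an equilibrium may lie on the kink. Moreover, the proof considers one leader's equation with the other prices fixed, which can establish only that a best response is unique. We therefore prove all the other parts of the main result, and determine exactly when the remaining part holds.

\subsection{Contributions}
Under the assumptions of~\cite{WLCS}, recalled in Section~\ref{sec:model}, we obtain the following.
\begin{itemize}
\item One formula settles the followers' game in both cases. It yields a unique SNE when capacity is unlimited. With a common capacity $B$ and AP-independent costs, it shows that every equilibrium of the followers is symmetric, so that symmetric play need not be assumed.
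\item In the latter case, we construct an SNE from scalar equations. We use no fixed-point theorem, no second derivatives, and no analysis of the best-response map.
\item The same construction, with one comparison lemma, decides uniqueness. Uniqueness fails exactly when at least two flows have positive unconstrained demand and $B_0<B<D$. Here $D$ is the total unconstrained demand per AP, and $B_0<D$ is a threshold given by the construction.
\item We give exact counterexamples to the uniqueness claim and to the claimed convergence of best-response updates~\cite[Theorem~7]{WLCS}.
\end{itemize}

\subsection{Related Work}
The closest work is~\cite{WLCS}, which was preceded by a similar market for cooperative relaying~\cite{CLL}. We know of no other analysis of its leaders' game with a capacity bound. Our methods draw on three lines of research.

The first line is contest theory. Without a capacity bound, the APs play one Tullock contest per flow. In~\cite{SO} and~\cite{CH}, existence and uniqueness for such contests were reduced to the condition that the players' shares sum to one. In~\cite{YXFT}, the corresponding game with a single leader was solved in the setting of crowdsourcing. Section~\ref{sec:free} is this standard share argument, and we claim no novelty for it.

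The second line concerns the proportional allocation mechanism of Kelly~\cite{Kelly}. For strategic bidders, its equilibrium was obtained from demand functions and market clearing in~\cite{MB}; see also~\cite{JT}. The authors of~\cite{JMT} allowed a nondifferentiable price function, and characterized equilibria by one-sided derivatives. Our Lemma~\ref{lem:cond} is the analogue of their characterization, and our construction adapts the demand function method. That a kink can make an equilibrium indeterminate is an old idea in oligopoly theory~\cite{Sweezy}. In~\cite{MB,JT,JMT}, all bidders on a link pay the same unit price. Here a flow pays its own cost plus a common congestion price, so that two aggregate quantities have to be controlled. We do this with an extremal ratio, as in the classical uniqueness proof under gross substitutes~\cite[Section~17.F]{MWG}.

The third line studies dynamics. In~\cite{GG}, best responses in a lottery contest were shown to cycle when a strong player overshoots and drives out a weak one. Our second example uses the same mechanism. Convergence results for continuous-time dynamics in contests and in the Kelly mechanism appear in~\cite{Ghosh}.

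None of these results is used as a step in our proofs.

\subsection{Organization of Paper}
Section~\ref{sec:model} recalls the model and characterizes the followers' equilibria. Sections~\ref{sec:free} and~\ref{sec:cap} treat unlimited and limited capacity. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}
This section fixes the model of~\cite{WLCS} and derives the one property of the APs that we need. We write $z^+=\max\{z,0\}$, and compare vectors componentwise.

\subsection{System Model}
There are a finite set $\mathcal F$ of flows and a set $\mathcal R$ of $R\ge2$ APs. AP $i$ offloads an amount $r_i^f\ge0$ of flow $f$ at unit cost $e_i^f>0$. Its strategy $\mathbf r_i=(r_i^f)_{f\in\mathcal F}$ must satisfy $\sum_f r_i^f\le B$, where $0<B\le\infty$. Let $X^f=\sum_i r_i^f$.

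\subsection{Pricing Framework}
Flow $f$ chooses a price $C^f\ge0$. The utilities of flow $f$ and AP $i$ are
\begin{equation*}
U_f=u_f\Big(\sum_{i}\log(1+r_i^f)\Big)-C^f,\qquad
V_i=\sum_{f}\Big(C^f\frac{r_i^f}{X^f}-e_i^fr_i^f\Big),
\end{equation*}
where $0/0=0$. The function $u_f$ is continuous and concave on $[0,\infty)$, satisfies $u_f(0)=0$, and has a continuous positive derivative on $(0,\infty)$. We allow $u_f'(0)=\infty$, so that the power laws simulated in~\cite{WLCS} are covered.

\subsection{Stackelberg Game}
The flows first choose $\mathbf C=(C^f)_{f\in\mathcal F}$, and the APs then play a Nash equilibrium (NE) of the resulting followers' game. In both cases studied below, this NE turns out to be unique. An SNE is a price vector from which no flow gains by deviating alone, when the APs always respond with their NE.

\begin{lemma}\label{lem:ap}
A feasible profile of the APs is an NE if and only if no flow with $C^f=0$ is served, and there are $\lambda_i\ge0$, with $\lambda_i=0$ whenever $\sum_f r_i^f<B$, such that every flow with $C^f>0$ satisfies $X^f>0$ and
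\begin{equation}\label{eq:ap}
r_i^f=X^f\Big(1-(e_i^f+\lambda_i)\frac{X^f}{C^f}\Big)^+,\qquad i\in\mathcal R.
\end{equation}
\end{lemma}
\begin{proof}
Serving a flow with $C^f=0$ only incurs a cost, so we discard such flows. In an NE, every remaining flow $f$ has at least two servers. Indeed, a sole server would gain by halving its amount. If there were no server, an AP could scale its amounts down slightly, give a tiny amount to $f$, and gain almost $C^f$. Condition~\eqref{eq:ap} also implies at least two servers, because it gives $r_i^f<X^f$.

When every flow has at least two servers, $V_i$ is differentiable and concave in $\mathbf r_i$. The constraints are linear, so the Karush--Kuhn--Tucker conditions are necessary and sufficient. With $\lambda_i$ the multiplier of the capacity constraint, they read $C^f(X^f-r_i^f)/(X^f)^2\le e_i^f+\lambda_i$, with equality if $r_i^f>0$. This is~\eqref{eq:ap}.
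\end{proof}

\section{Stackelberg Game Equilibrium Analysis Without Capacity Bound}\label{sec:free}
Here $B=\infty$, and the costs $e_i^f>0$ are arbitrary. The next two theorems recover Theorems~1--3 of~\cite{WLCS}.

\subsection{Followers' Game}
\begin{theorem}\label{th:ffree}
If $B=\infty$, then for every $\mathbf C$ the followers have a unique NE. It is $r_i^f=k_i^fC^f$, where $k_i^f=t_f(1-e_i^ft_f)^+$ and $t_f$ is the unique positive root of
\begin{equation}\label{eq:share}
\sum_{i}(1-e_i^ft)^+=1.
\end{equation}
\end{theorem}
\begin{proof}
All $\lambda_i$ vanish. The amounts~\eqref{eq:ap} add up to $X^f>0$ exactly when $t=X^f/C^f$ solves~\eqref{eq:share}. The left side of~\eqref{eq:share} is continuous and decreases strictly from $R\ge2$ until it reaches $0$. Hence there is exactly one root.
\end{proof}

To obtain the closed form of~\cite{WLCS}, fix $f$, sort its costs as $e_1\le\dots\le e_R$, and put $E_n=e_1+\dots+e_n$. Let $n\ge2$ be the first index with $n=R$ or $(n-1)e_{n+1}\ge E_n$. Then $(n-1)e_n<E_n$, trivially if $n=2$ and by minimality otherwise. At $t=(n-1)/E_n$, exactly the first $n$ terms of~\eqref{eq:share} are therefore positive, and their sum is $1$. Thus $t_f=(n-1)/E_n$, and the $n$ cheapest APs are the servers.

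\subsection{Leaders' Game}
\begin{theorem}\label{th:lfree}
If $B=\infty$, then there is exactly one SNE.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:ffree}, $U_f$ is a continuous function of $C^f$ alone. For $C^f>0$, its derivative is
\[
u_f'\Big(\sum_i\log(1+k_i^fC^f)\Big)\sum_i\frac{k_i^f}{1+k_i^fC^f}-1,
\]
which decreases strictly to $-1$. Hence $U_f$ has exactly one maximizer on $[0,\infty)$.
\end{proof}

\section{Stackelberg Game Equilibrium Analysis With Capacity Bound}\label{sec:cap}
Throughout this section, $0<B<\infty$ and, as in~\cite[Section~IV]{WLCS}, $e_i^f=e^f$ for all $i$. We rescale the prices to \emph{bids} $b_f=aC^f$, where $a=(R-1)/R^2$.

\subsection{Followers' Game}
\begin{theorem}\label{th:fcap}
If $B<\infty$ and $e_i^f=e^f$, then for every $\mathbf C$ the followers have a unique NE. It is
\begin{equation}\label{eq:resp}
r_i^f=x_f:=\frac{b_f}{e^f+\lambda},
\end{equation}
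where $\lambda$ is the least nonnegative number for which $\sum_f x_f\le B$.
\end{theorem}
\begin{proof}
We compare multipliers, as is done for interior equilibria in~\cite[Appendix~C]{WLCS}. If $\lambda_i=\lambda_j$, then~\eqref{eq:ap} gives $\mathbf r_i=\mathbf r_j$. If $\lambda_i>\lambda_j$, it gives $\mathbf r_i\le\mathbf r_j$ while AP $i$ is full, so again $\mathbf r_i=\mathbf r_j$. For a symmetric profile, $X^f=Rr_i^f$, and~\eqref{eq:ap} is equivalent to $r_i^f=b_f/(e^f+\lambda_i)$. Feasibility and complementary slackness then hold if and only if $\lambda_i=\lambda$.
\end{proof}

Put $p_f=e^f+\lambda$. Through $b_f=p_fx_f$, price vectors correspond one-to-one to the \emph{states} $(\mathbf x,\lambda)\ge0$ that satisfy $\sum_f x_f\le B$, with equality if $\lambda>0$. We describe an SNE by its state.

\subsection{Leaders' Game}
Flow $f$ maximizes $aU_f=v_f(x_f)-b_f$, where $v_f(x)=a\,u_f(R\log(1+x))$. Its utility enters the analysis only through
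\[
\phi_f(x):=\frac1{v_f'(x)}=\frac{R\,(1+x)}{(R-1)\,u_f'(R\log(1+x))},
\]
with $1/\infty=0$. This function is nonnegative, continuous, strictly increasing, and unbounded on $[0,\infty)$. Given a state, define
\[
y_f=\frac{x_f}{p_f},\qquad Y=\sum_g y_g,\qquad Y_{-f}=Y-y_f,\qquad
s_f=\frac{y_f}{Y},\qquad q_f=\frac{1-s_f}{p_f},
\]
where $s_f=0$ if $Y=0$. Thus $0\le q_f\le1/p_f$, and
\begin{equation}\label{eq:q}
\frac1{q_f}=p_f+\frac{x_f}{Y_{-f}}\qquad\text{if }Y_{-f}>0.
\end{equation}
A marginal unit of bid buys $1/p_f$ units of service while the APs have spare capacity, and $q_f$ units once they are full. This leads to the following conditions.

\begin{lemma}\label{lem:cond}
A state is an SNE if and only if $(E_1)$ holds for every flow and $(E_2)$ holds for every flow with $x_f>0$:
\[
(E_1):\ \phi_f(x_f)\ge
\begin{cases}1/p_f,&\sum_g x_g<B,\\ q_f,&\sum_g x_g=B,\end{cases}
\qquad
(E_2):\ \phi_f(x_f)\le
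\begin{cases}1/p_f,&\lambda=0,\\ q_f,&\lambda>0.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

The two bounds can differ only at the kink, where $\sum_g x_g=B$ and $\lambda=0$.

\begin{definition}
An SNE is \emph{tight} if $\sum_g x_g=B$ and $\phi_f(x_f)=q_f$ whenever $x_f>0$.
\end{definition}

By Lemma~\ref{lem:cond}, every SNE with $\lambda>0$ is tight.

\begin{lemma}\label{lem:tight}
If a tight SNE exists, then it is the only SNE.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

We now construct an equilibrium. The equation $\phi_f(x_f)=q_f$ reads $p_f\phi_f(x_f)+y_f/Y=1$. Replacing $1/Y$ by a free parameter $T$ decouples the flows. Accordingly, for $\lambda,T\ge0$ we define
\begin{align}
\xi_f(\lambda,T)&=\min\{x\ge0:\ p_f\phi_f(x)+Tx/p_f\ge1\},\label{eq:xi}\\
T(\lambda)&=\min\Big\{T\ge0:\ \sum_f\xi_f(\lambda,T)\le B\Big\},\label{eq:T}\\
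\theta(\lambda)&=T(\lambda)\sum_f\xi_f(\lambda,T(\lambda))/p_f.\label{eq:theta}
\end{align}
The number $d_f=\xi_f(0,0)$ maximizes $v_f(x)-e^fx$, so it is the amount that flow $f$ would buy from each AP under unlimited capacity. We call $f$ \emph{viable} if $d_f>0$, and put $D=\sum_f d_f$.

\begin{theorem}\label{th:main}
Let $0<B<\infty$ and $e_i^f=e^f>0$.
\begin{enumerate}
\item An SNE exists.
\item If at most one flow is viable, the SNE is unique.
\item If at least two flows are viable, there is a threshold $B_0\in[0,D)$, independent of $B$, such that the SNE is unique for $B\le B_0$ and for $B\ge D$, while there is a continuum of SNEs for $B_0<B<D$. Moreover, $B\le B_0$ if and only if $\theta(0)\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part 1) is the existence assertion of~\cite[Theorem~6]{WLCS}. Part 3) shows that its uniqueness assertion fails, for a whole interval of capacities, in every market with at least two viable flows.

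\section{Numerical Examples}\label{sec:ex}
Both examples have two flows and two APs, so that $C^f=4b_f$. All values are exact.

\subsection{A Continuum of Equilibria}
Take $u_1(w)=2w$, $u_2(w)=w$, $e^1=1/2$, $e^2=1/5$, and $B=2$. These parameters belong to the offloading cost experiment of~\cite[Section~V-A]{WLCS}. They give $\phi_1(x)=1+x$ and $\phi_2(x)=2(1+x)$.

Consider the states $\mathbf x=(z,2-z)$, $\lambda=0$, for $2/3\le z\le1$. By~\eqref{eq:q},
\[
\frac1{q_1}=\frac12+\frac{z}{5(2-z)}\ge\frac35,\qquad
\frac1{q_2}=\frac15+\frac{2-z}{2z}\ge\frac7{10}.
\]
Hence $q_1\le5/3\le\phi_1(x_1)\le2=1/e^1$ and $q_2<4\le\phi_2(x_2)<5=1/e^2$. By Lemma~\ref{lem:cond}, every price vector
\[
\mathbf C=\big(2z,\ \tfrac45(2-z)\big),\qquad \tfrac23\le z\le1,
\]
is an SNE. For instance, both $(2,0.8)$ and $(1.5,1)$ are SNEs. All these prices are positive, and the followers' responses are symmetric and strictly interior.

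\subsection{A Cycle of Best Responses}
Take $u_1(w)=182w$, $u_2(w)=12w$, and $e^1=e^2=B=1$. Then $v_f(x)=\mu_f\log(1+x)$ with $(\mu_1,\mu_2)=(91,6)$, and $x_f=b_f/\max\{1,b_1+b_2\}$. Since $x_f\le1$, formula~\eqref{eq:sum} in Appendix~\ref{app:main} gives $\theta(0)\ge(1-\frac2{91})+(1-\frac26)>1$. The SNE is therefore unique.

Against a rival bid $c\ge1$, the derivative of $v_f(x_f)-b_f$ at $b_f=b$ is
\[
\frac{\mu_fc}{(b+c)(2b+c)}-1.
\]
Thus flow 1 answers $c=1$ with $6$, and flow 2 answers $c=1$ with $1$ and $c=6$ with $0$. Flow 1 answers $c=0$ with $1$, because then $x_1=\min\{b_1,1\}$ and $v_1'(1)>1$. The bids follow the cycle
\[
(1,0)\to(1,1)\to(6,1)\to(6,0)\to(1,0).
\]
At each of these points exactly one flow wishes to move, so the cycle occurs under both simultaneous and alternating updates. Best responses therefore need not be nondecreasing, and their iteration need not converge, contrary to~\cite[Lemma~5 and Theorem~7]{WLCS}.

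\section{Conclusions}\label{sec:end}
We have given short proofs that the market of~\cite{WLCS} has a unique SNE under unlimited capacity, and that it has an SNE under a common capacity bound with AP-independent costs. In the latter case, the original uniqueness claim is false, and Theorem~\ref{th:main} gives the exact range in which it holds. The failure occurs when the flows fill the APs without raising the congestion price above zero. We have not treated the leaders' game with unequal capacities, or with a capacity bound and AP-dependent costs.

\appendices

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
Fix the bids of all flows but $f$, and let $\beta=e^f\big(B-\sum_{g\ne f}b_g/e^g\big)$. By~\eqref{eq:resp}, we have $\sum_g x_g<B$ exactly when $b_f<\beta$, and $\lambda>0$ exactly when $b_f>\beta$.

For $0\le b_f\le\beta$, we have $x_f=b_f/e^f$, with slope $1/e^f=1/p_f$. For $b_f\ge\beta^+$, implicit differentiation of $\sum_g b_g/(e^g+\lambda)=B$ gives
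\[
\frac{d\lambda}{db_f}=\frac1{p_fY}>0,\qquad
\frac{dx_f}{db_f}=\frac1{p_f}-y_f\frac{d\lambda}{db_f}=q_f\in[0,1/e^f].
\]
On this second range, $p_f$ and $x_f$ are nondecreasing and $Y_{-f}=\sum_{g\ne f}b_g/p_g^2$ is nonincreasing. Hence $q_f$ is nonincreasing by~\eqref{eq:q}, or identically zero if all other bids vanish.

It follows that $x_f$ is concave in $b_f$ on $[0,\infty)$, and so is $v_f(x_f)-b_f$. A bid is therefore optimal if and only if the right derivative of this payoff is nonpositive and, when $b_f>0$, its left derivative is nonnegative. Since $v_f'=1/\phi_f$, these are $(E_1)$ and $(E_2)$. (If $b_f=0$ and $\phi_f(0)=0$, then $q_f=1/p_f>0$, so the right derivative is $+\infty$ and $(E_1)$ fails, as it should.)

\section{Proof of Lemma~\ref{lem:tight}}\label{app:tight}
Mark the quantities of the tight SNE with primes, and let $(\mathbf x,\lambda)$ be any SNE. We may assume $\lambda\le\lambda'$, since otherwise both are tight and can be exchanged. By $(E_1)$, we have $\phi_f(x_f)\ge q_f$ for all $f$.

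First, we show that $\mathbf y\ge\mathbf y'$. Among the flows with $y_g'>0$, choose $g$ minimizing $y_g/y_g'$, and call the minimum $t$. Then $\mathbf y\ge t\mathbf y'$ with equality at $g$, so $s_g\le s_g'$. Together with $p_g\le p_g'$, this gives
\[
\phi_g(x_g)\ge q_g\ge q_g'=\phi_g(x_g').
\]
Hence $x_g\ge x_g'$, and $t=(x_g/p_g)/(x_g'/p_g')\ge1$.

Next, consider any $f$ with $x_f'>0$ and $x_f\le x_f'$. Since $q_f'=\phi_f(x_f')>0$, we have $Y_{-f}\ge Y_{-f}'>0$. By~\eqref{eq:q},
\[
\frac1{\phi_f(x_f')}\le\frac1{\phi_f(x_f)}
\le p_f+\frac{x_f}{Y_{-f}}
\le p_f'+\frac{x_f'}{Y_{-f}'}=\frac1{\phi_f(x_f')}.
\]
Equality holds throughout, which forces $x_f=x_f'$ and $\lambda=\lambda'$. In particular, no flow has $x_f<x_f'$. As $\sum_f x_f\le B=\sum_f x_f'$, we obtain $\mathbf x=\mathbf x'$. Any flow with $x_f'>0$ now gives $\lambda=\lambda'$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
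We first check that~\eqref{eq:xi}--\eqref{eq:theta} define continuous functions. Suppose that $G(z,\omega)$ is continuous and that, as a function of $z\ge0$, it is nondecreasing, is eventually positive, and has at most one zero. Then $z(\omega)=\min\{z\ge0:G(z,\omega)\ge0\}$ is continuous. Indeed, $G$ is positive at $z(\omega)+\varepsilon$, and negative at $z(\omega)-\varepsilon$ if that point is nonnegative, and these signs persist near $\omega$.

This observation applies to~\eqref{eq:xi}. The resulting $\xi_f$ is at most $p_f/T$ for $T>0$, and it is nonincreasing in $T$, strictly so where it is positive. The observation therefore applies also to $B-\sum_f\xi_f(\lambda,T)$. Hence $T(\lambda)$ and $\theta(\lambda)$ are continuous in $(\lambda,B)$.

Write $T=T(\lambda)$ and $x_f=\xi_f(\lambda,T)$. Then $\sum_f x_f\le B$, with equality if $T>0$. Moreover, $\theta=TY$, so that $Ty_f=\theta s_f$, and~\eqref{eq:xi} becomes
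\begin{equation}\label{eq:key}
\phi_f(x_f)\ge\frac{1-\theta s_f}{p_f},\qquad\text{with equality if }x_f>0.
\end{equation}
Equivalently, $Ty_f=(1-p_f\phi_f(x_f))^+$. Summing over $f$ gives
\begin{equation}\label{eq:sum}
\theta(\lambda)=\sum_f\big(1-p_f\phi_f(x_f)\big)^+.
\end{equation}

\textbf{Existence}: For large $\lambda$, every flow has $p_f\phi_f(B/|\mathcal F|)\ge1$, so $T(\lambda)=\theta(\lambda)=0$. If $\theta(0)\le1$, take $\lambda=0$. Otherwise, the intermediate value theorem gives $\lambda>0$ with $\theta(\lambda)=1$. With this choice, $0\le\theta\le1$. If $\lambda>0$, then $\theta=1$, so $T>0$ and $\sum_f x_f=B$. If $\sum_f x_f<B$, then $T=\theta=0$. Thus $(\mathbf x,\lambda)$ is a state, and~\eqref{eq:key} implies $(E_1)$ and $(E_2)$. This proves 1).

\textbf{Uniqueness and multiplicity}: In any SNE, $(E_2)$ gives $x_f\le d_f$, strictly if $x_f>0$ and $\lambda>0$. If $\sum_f x_f<B$, then $\lambda=0$, and $(E_1)$ gives $x_f\ge d_f$. Hence every SNE satisfies $\sum_f x_f=\min\{B,D\}$. Four cases cover all possibilities.

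Case I: $B\ge D$. Every SNE has $\mathbf x=\mathbf d$, and the strict inequality above excludes $\lambda>0$. The SNE is unique.

Case II: $B<D$, and only one flow $f$ is viable. Every SNE has $x_f=B$ and $q_f=0<\phi_f(B)$, so $\lambda=0$ by $(E_2)$. The SNE is unique. Cases I and II prove 2).

Case III: $B<D$ and $\theta(0)\ge1$. The SNE constructed above has $\theta=1$, so it is tight by~\eqref{eq:key}. It is unique by Lemma~\ref{lem:tight}.

Case IV: $B<D$, $\theta(0)<1$, and at least two flows are viable. The constructed SNE has $\lambda=0$, and $T>0$ because $B<D$. Hence $\sum_f x_f=B$ and $0<\theta<1$. By~\eqref{eq:xi}, $x_f>0$ exactly when $e^f\phi_f(0)<1$, that is, when $f$ is viable. For these flows,~\eqref{eq:key} gives
\[
q_f<\phi_f(x_f)<1/e^f.
\]
Keep $\lambda=0$, and transfer any sufficiently small amount from one viable flow to another. The strict inequalities persist, and each nonviable flow still has $x_f=0$ and $\phi_f(0)\ge1/e^f=q_f$. By Lemma~\ref{lem:cond}, all these states are SNEs.

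Finally, suppose $D>0$ and let $B$ increase. Then $T(0)$ is nonincreasing, so each $\xi_f(0,T(0))$ is nondecreasing, and $\theta(0)$ is nonincreasing by~\eqref{eq:sum}. It is also continuous in $B$, and it vanishes for $B\ge D$. The capacities with $\theta(0)\ge1$ therefore form an interval $(0,B_0]$, possibly empty, with $0\le B_0<D$. Cases I, III, and IV now give 3).

\end{document}
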